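\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\II}{{\bf I}}
\begin{document}

\title{{\bf OSCILLATION OF AN OVERLOADED BUFFER WITH A RANDOM NUMBER OF
WAITING PLACES}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a large overloaded buffer stays full. Messages form a
Poisson stream of load $\varrho>1$ and are transmitted in order of arrival.
Each message has its own random number of waiting places, close to $N$.
Longer messages have fewer places and stochastically longer transmission
times, and transmission times have an exponential moment. The number of
places either has vanishing atoms or differs from $N$ by a fixed bounded
variable. In both cases the answer depends on one constant $\sigma$, assumed
positive. If $\sigma\ge1$, the stationary queue length is $N+o(N)$. If
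$\sigma<1$, the rescaled stationary queue-length process converges to an
explicit periodic function with a uniform phase. The queue then swings
between $\sigma N$ and $N$, and the fraction of refused messages tends to
$(\varrho-1)^2/(\varrho^2-\sigma)$. The proof rests on the fact that the
limiting amplitude of a fluid path can take only a discrete set of values.
\end{abstract}

\section{Introduction}

{\bf 1.1. Earlier work and the question.}
Abramov [1] models a buffer for messages of random length by an $M/GI/1$
queue with a random number of waiting places: the $i$th message is refused if
it finds more than $\zeta_i$ messages in the system. A message is also lost if
it is corrupted, which happens with probability $p$. For $\varrho>1$ and a
large buffer, his loss probability tends to $(p+\varrho-1)/\varrho$.

Although the randomness of $\zeta_i$ comes from the lengths of the messages,
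the transmission time in [1] is taken to be independent of the length. The
reasons given are that the dependent case is hard, and that independence is
plausible when lengths vary little. Here we let the length of a message affect
both its number of places and its transmission time. The first question is
then whether the overloaded buffer is still full. We show that it need not be,
even if all the $\zeta_i$ lie within five places of one another.

Admission thresholds that depend on the class of a customer are known as trunk
reservation (Miller [11]) and partial buffer sharing (Kr\"oner {\it et al}
[10]). In those papers all classes have the same service distribution. Choi
{\it et al} [5] let a service time depend on the queue length at the start of
that service. In our system it depends, through selection, on the queue length
at admission, about $N$ services earlier. Jennings and Puha [9] obtain fluid
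limits for overloaded multiclass first-in first-out queues in which the excess
traffic abandons.

Periodic solutions are known for several deterministic models of queues.
Pender {\it et al} [12] treat delayed information, and Bal\'azs and Krisztin
[4] and Bal\'azs [3] treat rate control with a queueing delay. Perry and Whitt
[13] find a fluid model of overload control in which a cycle coexists with a
stable equilibrium. Ao {\it et al} [2] find a family of cycles, only one of
them stable, in a model of jobs whose memory grows during service. The nearest
analogue of our fluid dynamics is the delayed relay equation, which has
countably many periodic regimes, of which only the slowest is stable (Fridman
{\it et al} [7]). We know of no earlier theorem that the stationary regime of a
single-server queue with Poisson input and fixed thresholds has a periodic
limit.

\medskip
{\bf 1.2. The model.}
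Messages arrive in a Poisson stream of rate $\lambda$ and are transmitted one
at a time in order of arrival. They carry independent copies of a pair $(R,S)$.
The {\it rank} $R$ is uniform on $(0,1)$ and stands for the quantile of the
length of the message. The transmission time $S$ has distribution $B$ and mean
$b$. We assume throughout that $\varrho=\lambda b>1$, that
$\EE e^{\epsilon S}<\infty$ for some $\epsilon>0$, and that the law of $S$ given
$R=r$ is stochastically nondecreasing in $r$. None of these data depends on $N$.

A message of rank $R$ has $\zeta=\zeta_N(R)$ waiting places, and it is refused
if it finds more than $\zeta$ messages in the system. The function $\zeta_N$ is
integer-valued, nonincreasing and left-continuous, and $0\le\zeta_N\le CN$ for
a fixed integer $C\ge1$. Independently of everything else, each message is
corrupted with probability $p$. This does not affect the queue. A message is
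{\it lost} if it is refused or corrupted. We let $N\to\infty$ in one of two
cases.

\smallskip
{\it Case A.} $\zeta/N\to1$ in probability and $\max_j\PP\{\zeta=j\}\to0$.

\smallskip
{\it Case B.} $\zeta=N-h(R)$, where $h$ is a fixed function with values in
$\{1,\dots,K\}$ and $\PP\{h(R)=1\}>0$.

\smallskip
The distribution used in [1] is that of
$\sup\{m:\nu_1+\dots+\nu_m\le N\EE\nu_1\}$, where the packet counts $\nu_i\ge1$
are independent, identically distributed and bounded, and the buffer size is
written as $N\EE\nu_1$. If the $\nu_i$ are not constant, it belongs to Case A
by the central limit theorem for renewal processes. Case B is trunk
reservation. As in the queueing formulation of [1], the content of the buffer
is counted in messages. We make no claim about a buffer whose content is
counted in packets.

\medskip
{\bf 1.3. Methodology.}
The state of the system is a list of about $N$ entries, so the scalar
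recurrence and the Tauberian theorems used in [1] are not available. The proof
has three steps.

{\it First}, we derive fluid limits by averaging the fast fluctuations of the
free space, an idea that we take from Hunt and Kurtz [8]. The resulting
relations do not form a closed system of equations. Nevertheless, they force
the limiting amplitude of a path into a set that accumulates only at zero.

{\it Second}, an interruption of the input that is arbitrarily short on the
fluid scale raises the amplitude to a higher value in this set. Hence the
largest cycle is reached from any state with probability $e^{-o(N)}$.

{\it Third}, the probability of leaving that cycle is exponentially small. A
comparison of the two probabilities, in the manner of Freidlin and Wentzell
[6], identifies the stationary regime.

\medskip
{\bf 1.4. What is proved?}
Suppose that the buffer is full and that the messages being transmitted are an
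unselected sample of the input. The messages admitted meanwhile are shorter
than average. Let $\sigma/\lambda$ be their mean transmission time. The exact
definition is (2.3), and in Case A it reads
$$
\sigma=\lambda\,\EE[S\mid R\le1/\varrho].
$$
We assume throughout that $\sigma>0$. This is automatic in Case B, and also
whenever $S>0$ a.s.

If $\sigma\ge1$, the stationary queue length is $N+o(N)$. In Case B with
$\sigma>1$, the free space has an exponential tail uniformly in $N$
(Theorem 4.2).

If $\sigma<1$, the stationary queue repeats three stages (Theorem 4.1). It
stays full while unselected messages are replaced by short ones. It then drains
to $\sigma N$ while the short ones are transmitted. Finally it refills with
unselected messages. The loss probability tends to
$$
p+(1-p)\frac{(\varrho-1)^2}{\varrho^2-\sigma}
$$
(Theorem 5.1). For $\sigma\ge1$ we find the limit of the loss probability only
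in Case A, and under an additional condition (Theorem 5.2).

\medskip
{\bf 1.5. Conclusion on favoring short messages.}
In Case A the buffer oscillates exactly when the Lorenz curve of $\EE[S\mid R]$
lies below the parabola $x^2$ at $x=1/\varrho$. If $S$ is exponential and $R$
is its quantile, this happens at {\it every} load $\varrho>1$. In Case B we
give an example in which the buffer stays full when four places are reserved
for short messages and oscillates when five are reserved.

\medskip
{\bf 1.6. Plan of the paper.}
Section 2 describes the system at departure epochs. Section 3 studies its fluid
limits. Sections 4 and 5 contain the theorems on the queue length and on the
loss probabilities. Section 6 evaluates the criterion in examples.

\section{Characteristics of the system at departure epochs}

This section constructs the embedded chain, defines $\sigma$, and proves two
relations on which the averaging is based.

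We call $N$ minus the number of messages in the system the {\it vacancy}. In
Case A it may be negative. For integers $u$ and for $0<x\le1$ put
$$
F(u)=\PP\{\zeta\ge N-u\},\qquad \Psi(x)=\lambda\EE[S\mid R\le x],\qquad
\psi(u)=\Psi(F(u)),
$$
with $\Psi(0)=\Psi(0+)$. At vacancy $u$ a message is admitted if and only if
$R\le F(u)$. The function $\Psi$ is continuous and nondecreasing, and
$\Psi(1)=\varrho$. In both cases $F(N)=1$, and for every $\delta>0$
$$
\inf_{u\ge\delta N}F(u)\to1,\qquad \sup_{u\le-\delta N}F(u)\to0.\leqno(2.1)
$$

Number the admitted messages in order of service. Let $U_n$ be the vacancy that
the $n$th of them finds on arrival, and let $Y_n$ be the vacancy that it leaves
on departure. Given $U_n=u$, its transmission time $S_n$ has the law of $S$
conditioned on $R\le F(u)$, and it may be drawn when its service begins. Hence
the list of the $U$-values of the messages left behind by the $n$th departure
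is a Markov chain. Its states are the finitely many lists that can be reached
from the empty one. The empty list is accessible from every state, so the
stationary law is unique.

We construct the chain from independent uniform variables $W_n$ and independent
Poisson streams $\Xi_n$ of rate $\lambda$, whose points carry uniform ranks.
Let $S_n$ be the $W_n$-quantile of the conditional law above, and let
$\widehat S_n$ be the $W_n$-quantile of $B$. Then $S_n\le\widehat S_n$. Let
$A_n$ and $\widehat A_n$ be the numbers of points of $\Xi_n$ in $[0,S_n]$ and in
$[0,\widehat S_n]$. The $\widehat A_n$ are independent and identically
distributed, with mean $\varrho$ and a finite exponential moment. Let
${\cal F}_n$ be generated by the initial state and by $(W_k,\Xi_k)$, $k\le n$.
Then $U_n$ is ${\cal F}_{n-1}$-measurable, and
$\EE[A_n\mid{\cal F}_{n-1}]=\lambda\EE[S_n\mid{\cal F}_{n-1}]=\psi(U_n)$.

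Start from vacancy $u$, offer the points of $\Xi_n$ in $[0,s]$, and then remove
one message. Denote the resulting vacancy by $\Lambda_n(u,s)$. Thus
$$
Y_n=\Lambda_n\big(Y_{n-1}\wedge(N-1),\,S_n\big),\leqno(2.2)
$$
where the minimum accounts for idle periods. One offer acts as
$u\mapsto u-\II\{R\le F(u)\}$. Therefore $\Lambda_n(u,s)$ is nondecreasing and
1-Lipschitz in $u$, and nonincreasing in $s$.

The {\it reference chain} is $Z_n=\Lambda_n(Z_{n-1},\widehat S_n)$, and
$\widehat P$ is its transition operator. It describes the vacancy when
transmission times are independent of ranks, as in [1], and the server never
idles. In Case B it lives on $\{1,2,\dots\}$ and does not depend on $N$. It is
irreducible and aperiodic, and its drift tends to $1-\varrho<0$ at infinity, so
it is positive recurrent. Let $Z$ have its stationary law. Define
$$
\Phi=1/\varrho\ \mbox{ in Case A},\qquad \Phi=F(Z)\ \mbox{ in Case B},\qquad
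\sigma=\EE\Psi(\Phi).\leqno(2.3)
$$

{\bf Lemma 2.1.} {\it Let $\Gamma(u)-\Gamma(u-1)=f(u)$ and $\Gamma(0)=0$. Then
for $m\le n$}
$$
\sum_{N+m-Y_m<i\le N+n-Y_n}f(U_i)=\sum_{m<k\le n}f(Y_k)+\Gamma(Y_m)-\Gamma(Y_n).
\leqno(2.4)
$$

{\bf Proof.} The sum on the left is over the messages admitted between
departures $m$ and $n$. An admission at vacancy $u$ lowers $\Gamma$ by $f(u)$,
and a departure that leaves vacancy $u$ raises it by $f(u)$. The lemma is
proved.

\medskip
Take for $f$ the indicator of a point, divide by $n$ and let $n\to\infty$. We
see that $U_n$ and $Y_n$ have the same law in the stationary chain. The mean
time between departures is therefore $\tau_N/\lambda$, where
$$
\tau_N=\EE\psi(Y_0)+\PP\{Y_0=N\}.\leqno(2.5)
$$
The fraction of admitted messages is $1/\tau_N$, so $\tau_N\ge1$. Let $Q_N(t)$
be the time-stationary number of messages in the system. Counting the
admissions at vacancy $u$ in two ways gives
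$$
F(u)\,\PP\{N-Q_N(0)=u\}=\PP\{Y_0=u\}/\tau_N.\leqno(2.6)
$$

{\bf Lemma 2.2.} {\it Let $\chi$ be continuous on $[0,1]$ and let $\epsilon>0$.
There are a constant $L$ and $L$-Lipschitz functions $g=g_N$ such that, for
large $N$ and all states $u$ of the reference chain,
$$
\big|\widehat Pg(u)-g(u)+\chi(F(u))-\EE\chi(\Phi)\big|\le\epsilon.\leqno(2.7)
$$
If $\chi$ is nondecreasing, then $g$ can be taken nondecreasing.}

\medskip
{\bf Proof.} {\it Case A.} Let $G$ be continuous on $[0,1]$ and put
$g(u)-g(u-1)=G(F(u))$. During one step from $u$, the value of $F$ changes by at
most $(1+\widehat A_1)\max_j\PP\{\zeta=j\}$. By dominated convergence, uniformly
in $u$,
$$
\widehat Pg(u)-g(u)=G(F(u))\big(1-\varrho F(u)\big)+o(1).\leqno(2.8)
$$
Choose
$$
G(x)=\frac{(\chi(x)-\chi(1/\varrho))(\varrho x-1)}{(\varrho x-1)^2+\delta}.
$$
As $\delta\downarrow0$, the product $G(x)(\varrho x-1)$ tends to
$\chi(x)-\chi(1/\varrho)$ uniformly. So (2.7) holds for a small fixed $\delta$.
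If $\chi$ is nondecreasing, then $G\ge0$.

{\it Case B.} Let $Z^u_n$ be the reference chain started at $u$, with the same
driving variables for all $u$. Then $Z_n^{u+1}-Z_n^u\in\{0,1\}$. The values
$F(Z_n^{u+1})$ and $F(Z^u_n)$ can differ only if the two chains have not merged
and $Z_n^u<K$. At any such time both chains move to state 1 if $\Xi_{n+1}$ has
at least $K$ points of rank at most $F(1)$ in $[0,\widehat S_{n+1}]$. This has a
fixed probability $\delta_0>0$, so the expected number of such times is at most
$1/\delta_0$. Hence
$$
g(u)=\sum_{n\ge0}\EE\big[\chi(F(Z^u_n))-\chi(F(Z^1_n))\big]
$$
converges and is Lipschitz, and it is nondecreasing if $\chi$ is. The sum $g_k$
of its first $k$ terms satisfies
$\widehat Pg_k(u)-g_k(u)=\EE\chi(F(Z^u_k))-\chi(F(u))$. Letting $k\to\infty$
gives (2.7) with $\epsilon=0$. The lemma is proved.

\section{Auxiliary results. Fluid limits and their amplitudes}

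We first derive relations that every fluid limit satisfies. We then study these
relations without reference to the queue.

We shall need to interrupt the input. Let $J\subset[C,\infty)$ be a finite
union, possibly empty, of compact intervals of positive length. In the
{\it $J$-system} nobody arrives during the $n$th service if $n/N\in J$. For
such $n$, relation (2.2) is replaced by $Y_n=1+(Y_{n-1}\wedge(N-1))$.
Lemma 2.1 remains valid. Put
$$
y_N(x)=\frac{Y_{\lfloor Nx\rfloor}}N,\qquad
w_N(x)=\frac1N\sum_{1\le n\le Nx}\psi(U_n),\qquad
s_N^\chi(x)=\frac1N\sum_{1\le n\le Nx}\chi(F(Y_n)).
$$
Convergence of paths is always locally uniform.

\medskip
{\bf Lemma 3.1.} {\it Fix $J$ and a continuous $\chi$. Along a sequence
$N\to\infty$, take arbitrary initial laws and arbitrary events $E_N$ with
$\log\PP(E_N)=o(N)$. Under $\PP(\cdot\mid E_N)$ the triples
$(y_N,w_N,s_N^\chi)$ are tight. Every limit $(y,w,s^\chi)$ has a.s.\ the
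following properties. It is Lipschitz, $0\le y\le1$ on $[C,\infty)$, and $y>0$
in the interior of $J$. For almost every $x>C$:

\smallskip
$(a)$ if $x\notin J$, then $y'(x)\ge1-w'(x)$ when $y(x)<1$, and
$y'(x)\le1-w'(x)$ when $y(x)>0$;

$(b)$ $\sigma\le w'(x+1)\le\varrho$;

$(c)$ if $y(x)>0$, then $w'(x+1)=\varrho$ and $(s^\chi)'(x)=\chi(1)$;

$(d)$ if $y(x)=0$ and $w'(x)=\varrho$, then $w'(x+1)=\sigma$ and
$(s^\chi)'(x)=\EE\chi(\Phi)$.}

\medskip
{\bf Proof.} Let $M_n$ be a martingale with $M_0=0$ and
$|M_n-M_{n-1}|\le L(1+\widehat A_n)$. For small $|z|$ the conditional mean of
$e^{z(M_n-M_{n-1})}$ is at most $e^{C_1z^2}$. Doob's inequality gives
$$
\PP\Big\{\max_{k\le n}|M_k|>\eta n\Big\}\le2e^{-cn},\qquad c=c(L,\eta)>0.
\leqno(3.1)
$$
Such martingales therefore vanish on the fluid scale, also under
$\PP(\cdot\mid E_N)$. This applies to the martingale part of $g_N(Y_n)$ whenever
the $g_N$ are uniformly Lipschitz.

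The drift $d_n=\EE[Y_n-Y_{n-1}\mid{\cal F}_{n-1}]$ lies in $[-\varrho,1]$, and
$1-C\le y_N\le1$. This gives tightness and the Lipschitz property. We pass to a
subsequence on which $s_N^\Psi$ converges jointly with the triple. For
$n/N\notin J$,
$$
d_n=1-\psi(U_n)-\II\{Y_{n-1}=N\}+\omega_n,
$$
where $\omega_n\ge0$ is the conditional mean number of refusals during the
service. By (2.1), $\omega_n\to0$ uniformly on $\{Y_{n-1}\ge\delta N\}$, and
$(a)$ follows. Also by (2.1), $d_n\to1$ uniformly on $\{Y_{n-1}\le-\delta N\}$.
Thus $y'=1$ where $y<0$, and so $y\ge0$ on $[C,\infty)$. In the interior of $J$
we have $y'=1$ where $y<1$, so $y$ is positive there. The second assertion of
$(c)$ follows from (2.1).

Next we prove that
$$
w'(x+1)=(s^\Psi)'(x)\quad\mbox{for almost every }x>C.\leqno(3.2)
$$
Put $\bar w(x)=\varrho x-w(x)$ and $\bar s(x)=\varrho x-s^\Psi(x)$. Apply (2.4)
with $f=\varrho-\psi$. By (2.1) the terms with $\Gamma$ vanish on the fluid
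scale when $y\ge0$. Hence
$$
\bar w(1+x-y(x))=\bar s(x)+\mbox{const},\qquad x\ge C.
$$
Let $v$ be the first zero of $y$ in $[x,x+1]$, or let $v=x+1$ if there is none.
Then $\bar s(v)=\bar s(x)$, and $1+x-y(x)\le1+x\le1+v-y(v)$. Since $\bar w$ is
nondecreasing, $\bar w(1+x)=\bar s(x)+\mbox{const}$. This proves (3.2), and
with it $(c)$.

Finally, take $g$ and $L$ from Lemma 2.2. For $n/N\notin J$ and $Y_{n-1}<N$ put
$$
e_n=\EE[g(Y_n)\mid{\cal F}_{n-1}]-\widehat Pg(Y_{n-1}).
$$
We have $0\le\Lambda_n(u,S_n)-\Lambda_n(u,\widehat S_n)\le\widehat A_n-A_n$.
Hence $|e_n|\le L(\varrho-\psi(U_n))$, and $e_n\ge0$ if $g$ is nondecreasing.
By (2.7), over a run $m<k\le n$ of such indices,
$$
\sum_k\big[\chi(F(Y_{k-1}))-\EE\chi(\Phi)\big]=\sum_ke_k-g(Y_n)+g(Y_m)
$$
up to a martingale increment and an error of at most $\epsilon(n-m)$. Also
$|g(Y_n)-g(Y_m)|\le L|Y_n-Y_m|$. Almost every zero $x>C$ of $y$ lies outside $J$
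and satisfies $y'(x)=0$. Pass to the limit on short intervals around such a
point and differentiate. We obtain
$$
\big|(s^\chi)'(x)-\EE\chi(\Phi)\big|\le\epsilon+L(\varrho-w'(x)).
$$
For $\chi=\Psi$ the sign of $e_n$ gives in addition
$(s^\Psi)'(x)\ge\sigma-\epsilon$. Letting $\epsilon\to0$ along a sequence and
using (3.2), we get $(b)$ and $(d)$. The lemma is proved.

\medskip
For the rest of this section $\sigma<1$, and
$$
\alpha=\varrho-1,\qquad\beta=1-\sigma,\qquad\gamma=\beta/\alpha.
$$

{\bf Definition.} A Lipschitz function $y:[x_0-1,\infty)\to[0,1]$ is
{\it admissible after $x_0$} if it has the following two properties.

\smallskip
(F1) $-\alpha\le y'\le\beta$ almost everywhere on $(x_0,\infty)$.

(F2) If $y>0$ on $(x_1,x_2)$, where $x_1\ge x_0-1$, then
$$
y(x)=\big(y(x_1+1)-\alpha(x-x_1-1)\big)^+,\qquad x_1+1\le x\le x_2+1.
$$
If, moreover, $v=x_1+1+y(x_1+1)/\alpha$ is less than $x_2+1$, then $y'=\beta$ on
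$(v+1,x_2+2)$.

\medskip
{\bf Lemma 3.2.} {\it Every limit $y$ in Lemma 3.1 is a.s.\ admissible after
$x_0=\max(J\cup\{C+1\})$.}

\medskip
{\bf Proof.} Almost everywhere after $x_0$ we have $y'=1-w'$ where $0<y<1$, and
$y'=0$ where $y\in\{0,1\}$. So (F1) follows from $(b)$.

Let $y>0$ on $(x_1,x_2)$. By $(c)$, $w'=\varrho$ on $(x_1+1,x_2+1)$. By $(a)$
and (F1), $y'=-\alpha$ on the part of this interval where $y>0$. This is the
first assertion of (F2). By $(d)$, $w'=\sigma$ on $(v+1,x_2+2)$. At a point $x$
of that interval $y(x-1)=0$, so $y(x)\le\beta<1$. Now $(a)$ and (F1) give
$y'=\beta$. The lemma is proved.

\medskip
The next lemma shows that an oscillation cannot die out.

\medskip
{\bf Lemma 3.3.} {\it Let $y$ be admissible after $x_0$.

$(i)$ If $y(x)\ge\beta\ell$ and $0<\ell\le x-x_0$, then $y>0$ on
$(x-\ell,x+\gamma\ell)$, and
$$
\gamma\,y(x+1-\ell)+y(x+2+\gamma\ell)\ge(1+\gamma)\beta\ell.\leqno(3.3)
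$$

$(ii)$ If $0<\ell\le1/(2+\gamma)$ and $y>0$ on $(x_0-(1+\gamma)\ell,x_0)$, then
$\limsup_{x\to\infty}y(x)\ge\beta\ell$.}

\medskip
{\bf Proof.} In the situation of (F2) we have
$$
\gamma\,y(x_1+1)+y(x_2+2)\ge\beta(x_2-x_1).\leqno(3.4)
$$
Indeed, the first term equals $\beta(v-x_1-1)$, and the second is at least
$\beta(x_2+1-v)^+$. In $(i)$ the positivity follows from (F1), and then (3.4)
gives (3.3).

In $(ii)$, relation (3.4) gives a point
$x\ge x_0+1-(1+\gamma)\ell\ge x_0+\ell$ with $y(x)\ge\beta\ell$. By (3.3), every
such point is followed by another at distance at least $1-\ell$. The lemma is
proved.

\medskip
Let $y^*$ be the function of period $2+\gamma$ given by
$$
y^*(x)=\begin{cases}0,&0\le x\le1,\\ \beta(x-1),&1\le x\le2,\\
\beta-\alpha(x-2),&2\le x\le2+\gamma.\end{cases}
$$

{\bf Lemma 3.4.} {\it Let $y$ be admissible after $x_0$, and let
$y(x)>\beta/(1+\gamma)$ for some $x\ge x_0+1$. Then there is
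$v\in(x,x+1+1/\alpha]$ such that $y(v+\cdot)=y^*$ on $[0,\infty)$.}

\medskip
{\bf Proof.} Choose $\ell\in(1/(1+\gamma),1)$ with $y(x)\ge\beta\ell$, and put
$x_1=x-\ell$. By Lemma 3.3$(i)$, $y>0$ on $(x_1,x_1+1]$. By (F2), $y$ decreases
with slope $-\alpha$ from $x_1+1$ until its first zero, which is
$v=x_1+1+y(x_1+1)/\alpha$. Now apply (F2) to $(x_1,v)$. It gives $y=0$ on
$[v,v+1]$ and $y'=\beta$ on $(v+1,v+2)$. In particular $y>0$ on $(v+1,v+2]$.
The argument can then be repeated with $x_1=v+1$, and the next zero is
$v+2+\gamma$. The lemma follows by induction.

\medskip
{\bf Lemma 3.5.} {\it If $y$ is admissible, then $\limsup_{x\to\infty}y(x)$ is
either $0$ or one of the numbers $\beta\ell_n$, where}
$$
\ell_n=\frac1{1+n(2+\gamma)},\qquad n=0,1,2,\dots\leqno(3.5)
$$

{\bf Proof.} Let the upper limit be $\beta\ell>0$. If $\ell>1/(1+\gamma)$, then
$\ell=1$ by Lemma 3.4. So we may assume that $\ell<1$.

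Take $z_k\to\infty$ with $y(z_k)\to\beta\ell$. A subsequence of the shifts
$y(z_k+\cdot)$ converges to a function $\widetilde y$ on the whole line, and
$\widetilde y\le\beta\ell=\widetilde y(0)$. Property (F1) passes to the limit.
So does (F2): if $\widetilde y>0$ on $(x_1,x_2)$, apply it to the shifts on
$(x_1+\epsilon,x_2-\epsilon)$, let $k\to\infty$, and then let $\epsilon\to0$.

Call $x$ a {\it peak} if $\widetilde y(x)=\beta\ell$. Put $d=1-\ell$ and
$\Delta=(2+\gamma)\ell$, so that $2d+\Delta=2+\gamma\ell$. If $x$ is a peak,
then (3.3) forces both $x+d$ and $x+2d+\Delta$ to be peaks. Moreover, there is
no peak strictly between $x+d$ and $x+d+\Delta$. Indeed, by (F2) for the
interval $(x-\ell,x+\gamma\ell)$, the function falls from $x+d$ to zero and is
still zero at $x+d+(1+\gamma)\ell$. By (F1) it needs a further time $\ell$ to
return to the level $\beta\ell$.

Since $0$ is a peak, so is $2(j-i)d+i(2d+\Delta)=2jd+i\Delta$ for all
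$0\le i\le j$. It follows that
$$
(2j+1)d+i\Delta,\qquad i=0,1,\dots,j,
$$
are consecutive peaks. But $(2j+2)d$ is also a peak, and for $j\ge d/\Delta$ it
lies between the first and the last of them. Hence $d=n\Delta$ for an integer
$n\ge1$, which means that $\ell=\ell_n$. The lemma is proved.

\section{Asymptotic results for the queue length}

This section treats the cases $\sigma<1$ and $\sigma\ge1$ in turn. For
$\sigma<1$, let $q$ be the continuous periodic function that equals $1$ for a
time $\varrho$, then decreases linearly to the value $\sigma$ in a time
$\sigma$, and then increases linearly to $1$ in a time $\varrho\gamma$. Its
period is
$$
\Theta=\varrho+\sigma+\varrho\gamma=\varrho+1+\gamma
=\frac{\varrho^2-\sigma}{\varrho-1}.\leqno(4.1)
$$

{\bf Theorem 4.1.} {\it In Case A or B, let $0<\sigma<1$. Then the stationary
processes $Q_N(Nt/\lambda)/N$, $t\ge0$, converge in distribution to $q(t+V)$,
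where $V$ is uniform on $[0,\Theta]$.}

\medskip
{\bf Proof.} Fix $a$ with $\beta/(1+\gamma)<a<\beta$, and call an index $n$
{\it high} if $Y_n\ge aN$.

\smallskip
{\it Step 1. For every $\epsilon>0$ and all large $N$, from every initial state
the probability of a high index in $[1,N^2]$ is at least $e^{-\epsilon N}$.}

Suppose that this fails along a sequence of values of $N$ and of initial
states. We construct sets $J_1\subset J_2\subset\cdots$, each of length less
than $\epsilon/(2\varrho)$. At the $k$th stage we pass to a further subsequence
on which the $J_k$-systems, started from these states, have a limit $y^k$.

Let $J_1$ be a short interval with left end $C+1$. Since $y^1>0$ in its
interior, Lemmas 3.2 and 3.3$(ii)$ give $\limsup y^1>0$ a.s. By Lemma 3.5 there
is an $n_1$ with $\PP\{\limsup y^1=\beta\ell_{n_1}\}>0$.

Suppose that $\PP\{\limsup y^k=\beta\ell\}>0$, where $\ell=\ell_{n_k}$ and
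$n_k\ge1$. Then $\ell<1/(2+\gamma)$. Choose $0<\delta<\ell$ so small that
$$
|J_k|+2\delta<\frac{\epsilon}{2\varrho},\qquad
\ell'=\ell+\frac{\delta}{1+\gamma}\le\frac1{2+\gamma}.
$$
By Lemma 3.3$(i)$, with positive probability $y^k$ is positive on arbitrarily
late intervals of length greater than $(1+\gamma)\ell-\delta/2$. Hence there is
a fixed rational $v>\max J_k+1$ such that, with positive probability, $y^k>0$ on
$[v-(1+\gamma)\ell+\delta,\,v]$. Put $J_{k+1}=J_k\cup[v,v+2\delta]$.

The two systems agree before index $Nv$, so $y^{k+1}$ and $y^k$ have the same
law on $[0,v]$. Also $y^{k+1}>0$ on $(v,v+2\delta)$. Thus, with positive
probability, $y^{k+1}$ is positive on an interval of length $(1+\gamma)\ell'$
that ends at $\max J_{k+1}$. On this event $\limsup y^{k+1}\ge\beta\ell'$ by
Lemma 3.3$(ii)$. By Lemma 3.5 we can choose $n_{k+1}<n_k$.

After finitely many stages $n_k=0$. Then $y^k$ exceeds $a$ on some fixed bounded
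interval with positive probability. So in the $J_k$-system the probability of a
high index in $[1,N^2]$ is bounded away from zero along the subsequence.

Consider the event that $\widehat A_n=0$ for all $n$ with $n/N\in J_k$. It is
independent of the sequence $(Y_n)$ of the $J_k$-system, and on it the original
system has the same sequence. By Jensen's inequality
$\PP\{\widehat A_n=0\}\ge e^{-\varrho}$, so this event has probability at least
$e^{-\epsilon N/2-k\varrho}$. This contradicts the supposition.

\smallskip
{\it Step 2. Fix an integer $H\ge3+1/\alpha$. There is $c>0$ such that, in the
stationary chain and for large $N$,}
$$
\PP\{0\mbox{ is high, and no index in }[1,HN]\mbox{ is high}\}\le e^{-cN}.
\leqno(4.2)
$$

Otherwise these events have probability $e^{-o(N)}$ along a subsequence. Shift
them by $(C+2)N$ and use them as the events $E_N$ of Lemma 3.1, with
$J=\emptyset$. We obtain a function $y$, admissible after $C+1$, with
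$y(C+2)\ge a$ and $y\le a$ on $[C+2,C+2+H]$. By Lemma 3.4, however, $y$ reaches
$\beta$ on this interval.

\smallskip
{\it Step 3. The limit of the stationary chain.}

Extend the stationary chain to negative indices, and put
$M=\lfloor e^{cN/2}\rfloor$. Decompose according to the last high index in
$(-M,0]$. By (4.2), Step 1 with $\epsilon=c/4$, and the Markov property,
$$
\PP\{\mbox{no index in }[1,HN]\mbox{ is high}\}\le
Me^{-cN}+\big(1-e^{-cN/4}\big)^{\lfloor M/N^2\rfloor}\to0.
$$
Hence every limit $y$ of the stationary $y_N$ a.s.\ reaches the level $a$ in
$[C+2,C+2+H]$. By Lemma 3.4 it coincides with a shift of $y^*$ after a fixed
time. Since $y$ is a stationary process, it is a uniform shift of $y^*$ on the
whole half-line. By $(c)$ and $(d)$ of Lemma 3.1 and stationarity, $w'=\sigma$
on the rising parts of $y$, and $w'=\varrho$ elsewhere.

\smallskip
{\it Step 4. Return to real time.}

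Let $D_n$ be the departure epochs, with $D_0=0$. Since $y\le\beta<1$, the
probability that the server idles during a bounded fluid interval tends to
zero. The variables $\lambda S_n-\psi(U_n)$ are martingale differences with
bounded variances. Hence $\lambda D_{\lfloor Nx\rfloor}/N$ converges, jointly
with $y_N$, to the strictly increasing function $w(x)$. Between departures
$n-1$ and $n$ the queue length lies between $N-Y_{n-1}$ and $N-Y_n+1$.
Therefore the rescaled queue length, seen from a typical departure, converges to
$1-y(w^{-1}(t))$. This is a random shift of $q$.

By the Palm inversion formula, the law of the time-stationary system seen from
its first departure after time $0$ has density $\lambda(D_0-D_{-1})/\tau_N$ with
respect to the law just considered. These densities are bounded in $L^2$,
because $\tau_N\ge1$ and $S_0\le\widehat S_0$. For the same reason the time until
the first departure has bounded mean. Thus the time-stationary processes are
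also tight, and each of their limits is a random shift of $q$. The limit is
stationary, so the shift is uniform. Theorem 4.1 is proved.

\medskip
{\bf Theorem 4.2.} {\it In Case A or B, let $\sigma\ge1$. Then $Q_N(0)/N\to1$ in
probability. In Case B with $\sigma>1$ there are constants $C_0,c_0>0$ such
that, for all large $N$ and all $k\ge0$,}
$$
\PP\{N-Q_N(0)\ge k\}\le C_0e^{-c_0k}.\leqno(4.3)
$$

{\bf Proof.} Let $y$ be a limit of the stationary $y_N$. By $(a)$ and $(b)$ of
Lemma 3.1 it is nonincreasing after $C+1$. Being stationary, it is constant. If
the constant were positive, $(a)$ and $(c)$ would give $y'\le1-\varrho<0$. Hence
$y\equiv0$, and the first assertion follows as in Step 4 above.

Now take Case B with $\sigma>1$. For an integer $M\le N$ let
$$
Z^{(M)}_0=1,\qquad
Z^{(M)}_n=\Lambda_n\big(Z^{(M)}_{n-1}\wedge(M-1),\widehat S_n\big).
$$
By monotonicity $Z^{(M)}_n\le Y_n$. This chain also lies below the reference
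chain started at 1, and agrees with it until they reach $M$. By dominated
convergence over one excursion from state 1, the stationary mean of
$\psi(Z^{(M)}_n)$ tends to $\sigma$ as $M\to\infty$. Fix $M$ and $\eta>0$ such
that this mean exceeds $1+3\eta$.

The function $f=\varrho-\psi$ is nonnegative and nonincreasing, and it vanishes
on $[K,\infty)$. If message $i$ is admitted between departures $k-1$ and $k$,
then $U_i=N+k-i$. So every message with $N<i\le N+n$ and $f(U_i)>0$ is admitted
between departures $0$ and $n+K$. Lemma 2.1 gives
$$
\sum_{N<i\le N+n}f(U_i)\le\sum_{k=1}^nf\big(Z_k^{(M)}\big)+2K\varrho.
$$
Averages along a finite irreducible chain obey exponential large deviation
bounds. Hence $\sum_{N<i\le N+n}\psi(U_i)\ge(1+2\eta)n$, except with a
probability that is exponentially small in $n$, uniformly in $N$. Apply (3.1) to
the differences $A_i-\psi(U_i)$ and use stationarity. We get
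$$
\PP\{A_1+\dots+A_n\le n\}\le C_2e^{-c_2n}.\leqno(4.4)
$$

Suppose that $Y_0\ge K+k$ with $k\ge1$. Let $-n$ be the last negative index with
$Y_{-n}\le K$, which exists by recurrence. Then $n\ge k$, because $Y$ increases
by at most one per step. Nobody is refused during the services $-n+1,\dots,0$.
Therefore
$$
0\le Y_0-Y_{-n}\le n-(A_{-n+1}+\dots+A_0).
$$
Summing (4.4) over $n\ge k$ gives an exponential bound for the tail of $Y_0$.
Relation (2.6) turns it into (4.3). Theorem 4.2 is proved.

\section{Asymptotic theorems for the loss probabilities}

We now apply the results of Section 4 to losses. By Section 2, the stationary
loss probability is
$$
\Pi_N=p+(1-p)(1-1/\tau_N).\leqno(5.1)
$$
By (2.6), a message of rank $r\in(0,1)$ is refused with probability
$$
\pi_N(r)=1-\frac1{\tau_N}\,\EE\Big[\frac1{F(Y_0)};\,F(Y_0)\ge r\Big].\leqno(5.2)
$$
Put $\pi(r)=1-\varrho^{-1}\EE[1/\Phi;\,\Phi\ge r]$. This is the analogue of (5.2)
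for the reference chain. In Case A it equals $\II\{r>1/\varrho\}$.

\medskip
{\bf Theorem 5.1.} {\it In Case A or B, let $0<\sigma<1$. Then
$$
\lim_{N\to\infty}\Pi_N=p+(1-p)\frac{(\varrho-1)^2}{\varrho^2-\sigma}.\leqno(5.3)
$$
Moreover, for every $r\in(0,1)$, other than $r=1/\varrho$ in Case A,}
$$
\lim_{N\to\infty}\pi_N(r)=\theta\,\pi(r),\qquad
\theta=\frac{\varrho(\varrho-1)}{\varrho^2-\sigma}.\leqno(5.4)
$$

{\bf Proof.} In the stationary chain $\EE\chi(F(Y_0))=\EE s_N^\chi(1)$. By Step 3
of the proof of Theorem 4.1, and by $(c)$ and $(d)$ of Lemma 3.1,
$$
\EE\chi(F(Y_0))\to\frac{\EE\chi(\Phi)+(1+\gamma)\chi(1)}{2+\gamma}\leqno(5.5)
$$
for every continuous $\chi$. Also $\PP\{Y_0=N\}\to0$. Taking $\chi=\Psi$ and
using (4.1), we get $\tau_N\to\Theta/(2+\gamma)$. Hence
$1-1/\tau_N\to(\varrho-1)/\Theta$, which is (5.3).

Relation (5.5) extends to $\chi(x)=x^{-1}\II\{x\ge r\}$. In Case A the limit law
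has no atom at $r$, and in Case B the variable $F(Y_0)$ takes values in a fixed
finite set. Thus (5.2) gives
$$
1-\pi_N(r)\to\frac{\varrho(1-\pi(r))+1+\gamma}{\Theta}
=1-\frac{\varrho}{\Theta}\,\pi(r).
$$
Theorem 5.1 is proved.

\medskip
{\bf Note.} The factor $\theta=\varrho/\Theta$ is the fraction of the period
during which $q=1$. By (2.1), refusals are asymptotically negligible during the
rest of the period. So they come in bursts whose duration is of order $N$.

\medskip
If $\sigma\ge1$ in Case A, then $T(x)=1/\Psi(x)$ is a continuous nonincreasing
map of $[1/\varrho,1]$ into itself. Let $x_*$ be its unique fixed point.

\medskip
{\bf Theorem 5.2.} {\it In Case A, let $\sigma\ge1$, and suppose that $x_*$ is
the only fixed point of $T\circ T$ in $[1/\varrho,1]$. Then}
$$
\lim_{N\to\infty}\Pi_N=p+(1-p)(1-x_*).\leqno(5.6)
$$

{\bf Proof.} By the proof of Theorem 4.2, $\PP\{Y_0=N\}\to0$. Let $G$ be
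continuous and put $g(u)-g(u-1)=G(F(u))$. Stationarity and the computation that
led to (2.8) give
$$
0=\EE[g(Y_1)-g(Y_0)]=\EE\big[G(F(Y_0))\big(1-F(Y_0)\psi(U_1)\big)\big]+o(1).
$$
Let $(X,X')$ be a limit in distribution of $(F(Y_0),F(U_1))$. Then
$X\,\EE[\Psi(X')\mid X]=1$ a.s., and $X$ and $X'$ have the same law.

Let $x_-$ and $x_+$ be the extreme points of the support of this law. We get
$x_-\Psi(x_+)\ge1\ge x_+\Psi(x_-)$. Thus $x_-\ge T(x_+)\ge1/\varrho$ and
$x_+\le T(x_-)\le T^2(x_+)$. Since $T^2=T\circ T$ is nondecreasing,
$x_+\le T^{2k}(1)$ for all $k$. The sequence $T^{2k}(1)$ decreases to a fixed
point of $T^2$, that is, to $x_*$. So $x_+\le x_*$, and then
$x_-\ge T(x_*)=x_*$. Hence $\tau_N\to\Psi(x_*)=1/x_*$, and (5.6) follows from
(5.1). The theorem is proved.

\medskip
{\bf Special case.} If $S$ is independent of $R$, then $\Psi\equiv\varrho$,
$\sigma=\varrho$ and $x_*=1/\varrho$. Relation (5.6) then gives the limit
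$(p+\varrho-1)/\varrho$ found in [1].

\section{Favoring short messages}

We now evaluate the criterion $\sigma<1$. In every example the limit
$N\to\infty$ is taken first.

\medskip
{\it Case A.} Let $b_r=\EE[S\mid R=r]$, and let
${\cal L}(x)=b^{-1}\int_0^xb_r\,\mbox{d}r$ be the Lorenz curve of $b_R$. Then
$$
\sigma=\varrho^2{\cal L}(1/\varrho).\leqno(6.1)
$$
So the buffer oscillates if and only if ${\cal L}(x)<x^2$ at $x=1/\varrho$. The
shape of the distribution of $\zeta$ plays no part.

Suppose that $S=B^{-1}(R)$. If $B$ is uniform on $(0,2b)$, then
${\cal L}(x)=x^2$, and $\sigma=1$ at every load. If $B$ is exponential, then
$$
{\cal L}(x)=x+(1-x)\log(1-x)=\sum_{k\ge2}\frac{x^k}{k(k-1)}<x^2,\qquad 0<x<1.
$$
Hence the buffer oscillates at every load $\varrho>1$. For $\varrho=2$ we have
$\sigma=2-2\log2\approx0.61$. As $\varrho\to\infty$ we have $\sigma\to1/2$, so
under very heavy overload the buffer loses almost half of its content in each
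cycle.

Next, let $\lambda$ vary so that $\varrho=1+\varepsilon$ with $\varepsilon$
small. In [1] such a load arises from adding redundant packets. If
$\kappa=\sup_rb_r/b$ is finite, then (6.1) gives
$$
\sigma=1+(2-\kappa)\varepsilon+o(\varepsilon).
$$
Thus a slight overload leaves the buffer full if $\kappa<2$, and makes it
oscillate if $\kappa>2$. In the second case the limit (5.3) is
$p+(1-p)\varepsilon/\kappa+o(\varepsilon)$, and $\theta\to1/\kappa$.

\medskip
{\it Case B with two lengths.} Let a fraction $f_1$ of the messages be short,
with $h=1$ and mean transmission time $b_1$. Let the others be long, with $h=K$
and mean $b_2>b_1$. Thus $K-1$ places are reserved for short messages, and
$$
\sigma=\lambda b_1\PP\{Z<K\}+\varrho\,\PP\{Z\ge K\}.\leqno(6.2)
$$
By the argument of Lemma 2.1, $\sigma/\lambda$ is the mean transmission time of
the messages admitted in the reference chain. We claim that
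$$
\lim_{K\to\infty}\sigma=\max\{\lambda b_1,\ \varrho^2-(\varrho-1)\lambda b_2\}.
\leqno(6.3)
$$

Compare the reference chain with the chain that admits only short messages. The
latter dominates the former, and the two agree until they reach $K$. If
$\varrho f_1>1$, the dominating chain is positive recurrent. Then
$\PP\{Z\ge K\}\to0$ and $\sigma\to\lambda b_1$. If $\varrho f_1\le1$, it is not
positive recurrent, so the mean return time of the reference chain to state 1
tends to infinity. Then $\PP\{Z=u\}\to0$ for each $u$, and refusals of short
messages become negligible. In the limit, on average $\varrho f_1$ short and
$1-\varrho f_1$ long messages are admitted per service. Hence
$$
\sigma\to\lambda\big(\varrho f_1b_1+(1-\varrho f_1)b_2\big)
=\varrho^2-(\varrho-1)\lambda b_2.
$$
This expression is at least $\lambda b_1$ exactly when $\varrho f_1\le1$, and
(6.3) follows. Consequently, if
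$$
\lambda b_1<1<\lambda(b_2-b),
$$
then every sufficiently large fixed reserve makes the buffer oscillate.

The reserve need not be large. Let short messages take no time and long messages
an exponential time. In real time the vacancy of the reference system then
decreases by one at rate $\lambda F(u)$, and it increases by $j\ge1$ at rate
$(1-f_1)f_1^{j-1}/b_2$. Let $P_u$ be its stationary law, and put
$\phi_u=\lambda F(u)P_u$, which is proportional to $\PP\{Z=u\}$. Equating the
flows across a level gives
$$
\phi_{u+1}=\frac1{b_2}\sum_{j\le u}P_jf_1^{u-j}=f_1\phi_u+\frac{P_u}{b_2}
=\Big(f_1+\frac{1-f_1}{\varrho F(u)}\Big)\phi_u,\qquad u\ge1.
$$
Take $f_1=2/3$ and $\varrho=3/2$. The factor in parentheses is $1$ for $u<K$ and
$8/9$ for $u\ge K$. Hence $\PP\{Z\ge K\}=9/(K+8)$, and by (6.2)
$$
\sigma=\frac{27}{2(K+8)}.
$$
With at most four reserved places $\sigma>1$, and the free space has an
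exponential tail uniformly in $N$. With five or more, $\sigma<1$ and the buffer
oscillates. With nine, the queue swings between $3N/4$ and $N$, the full stage
occupies half of the time, and one message in six is refused. If transmission
times had the same distribution but were independent of the class, one message
in three would be refused.

\section*{References}

[1] {\sc V.M.Abramov}, {\em Asymptotic behavior of the number of lost messages}.
SIAM J. Appl. Math. 64 (2004) pp. 746-761; arXiv:math/0505596.

\smallskip
[2] {\sc R.Ao, J.Dong, G.Luo and D.Simchi-Levi}, {\em Service-induced congestion
in memory-constrained LLM serving}. arXiv:2606.15555 (2026).

\smallskip
[3] {\sc I.Bal\'azs}, {\em Slowly oscillating periodic solutions in a
queueing-delay system}. arXiv:2612.35171 (2026).

\smallskip
[4] {\sc I.Bal\'azs and T.Krisztin}, {\em A differential equation with a
state-dependent queueing delay}. SIAM J. Math. Anal. 52 (2020) pp. 3697-3737.

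\smallskip
[5] {\sc D.I.Choi, C.Knessl and C.Tier}, {\em A queueing system with queue length
dependent service times, with applications to cell discarding in ATM networks}.
J. Appl. Math. Stochastic Anal. 12 (1999) pp. 35-62.

\smallskip
[6] {\sc M.I.Freidlin and A.D.Wentzell}, {\em Random Perturbations of Dynamical
Systems}. Springer, New York, 1984.

\smallskip
[7] {\sc E.Fridman, L.Fridman and E.Shustin}, {\em Steady modes in relay control
systems with time delay and periodic disturbances}. J. Dyn. Syst. Meas. Control
122 (2000) pp. 732-737.

\smallskip
[8] {\sc P.J.Hunt and T.G.Kurtz}, {\em Large loss networks}. Stochastic Process.
Appl. 53 (1994) pp. 363-378.

\smallskip
[9] {\sc O.B.Jennings and A.L.Puha}, {\em Fluid limits for overloaded multiclass
FIFO single-server queues with general abandonment}. arXiv:1210.0959 (2012).

\smallskip
[10] {\sc H.Kr\"oner, G.H\'ebuterne, P.Boyer and A.Gravey}, {\em Priority
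management in ATM switching nodes}. IEEE J. Select. Areas Commun. 9 (1991)
pp. 418-427.

\smallskip
[11] {\sc B.L.Miller}, {\em A queueing reward system with several customer
classes}. Management Sci. 16 (1969) pp. 234-245.

\smallskip
[12] {\sc J.Pender, R.H.Rand and E.Wesson}, {\em Queues with choice via delay
differential equations}. Internat. J. Bifur. Chaos 27 (2017) 1730016.

\smallskip
[13] {\sc O.Perry and W.Whitt}, {\em Achieving rapid recovery in an overload
control for large-scale service systems}. arXiv:1301.4713 (2013).

\end{document}
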